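# Learning latent trees from a quadratic number of samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In a latent-tree Ising model, a random bit is passed along the noisy edges of an unknown tree and is observed only at its $n$ leaves. With unlimited computation, the distribution of the leaves can be learned to squared Hellinger error $\varepsilon$ from $\tilde O(n/\varepsilon)$ samples. The best published bound for a polynomial-time algorithm grows as $n^{14}$. This leaves two questions: a) how few samples suffice in polynomial time; and b) can the near-linear statistical rate be reached?

Here we answer both. First, we give a polynomial-time estimator that outputs a latent tree within Kullback–Leibler divergence $\varepsilon$ from $\tilde O(n^2/\varepsilon^2)$ samples. It uses only pairwise correlations and assumes nothing about the tree or its edge parameters. Its analysis rests on a comparison inequality that bounds the divergence between two trees by the difference of their entropies. Second, under the bipartite planted clique conjecture, no polynomial-time algorithm reaches squared Hellinger error $\varepsilon$ from $(n/\varepsilon)^{2-\Omega(1)}$ samples. Under that conjecture, the sample size needed for efficient learning is therefore essentially the square of the statistical one.

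## Introduction

Correlated measurements often descend from common sources that cannot be observed. Biologists compare the genomes of living species whose ancestors are extinct. Network engineers record losses at end users without seeing the routers they share. Classifiers trained on related data make related errors, through influences that are never recorded. The simplest model of such data is a tree in which every vertex holds a noisy copy of its parent's bit. It is known as the latent-tree Ising model, or the Cavender–Farris–Neyman model [1].

Two questions arise when nothing is known about the tree. How many samples does an efficient algorithm need to learn the distribution of the observed bits? And does efficiency force it to use more samples than an exhaustive search would?

The first question concerns density estimation. Recovering the tree itself requires bounds on the edge parameters [2], but learning the distribution does not. This problem was studied by Farach and Kannan [3], and the first polynomial-time algorithm free of such bounds is due to Cryan, Goldberg and Goldberg [4]. To our knowledge, the best published guarantees are those of Kandiros, Daskalakis, Dagan and Choo [5]. For total variation error $\Delta$, they use $\tilde O(n^{14}/\Delta^6)$ samples, or $\tilde O(n^4/\Delta^2)$ samples if the tree is given.

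The second question concerns the gap left open in [5], where $\tilde O(n/\Delta^2)$ samples are shown to suffice without a limit on running time. When all vertices are observed there is no such gap, since the Chow–Liu algorithm is sample-optimal [6, 7]. With hidden vertices, the likelihood is no longer a sum of pairwise terms, and that analysis does not apply.

Our answer consists of four results:

1. If one ferromagnetic latent tree can be mapped into another without increasing distances, their divergence is at most the difference of their entropies. The two trees may have different topologies.

2. From correlations known to within $\delta$, one can efficiently build a tree that admits such a map into the true one, and whose expected excess entropy is $\tilde O(n\delta)$.

3. Consequently, $\tilde O(n^2/\varepsilon^2)$ samples suffice for divergence $\varepsilon$, and $\tilde O(n^2/\Delta^4)$ suffice for total variation error $\Delta$.

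4. Under the planted clique conjecture, the exponent of $n$ cannot be lowered. Under its bipartite form, neither can the exponent of $\varepsilon$.

Several ingredients are known. Building a spanning tree on the observed variables and then resolving each neighborhood is the strategy of Choi, Tan, Anandkumar and Willsky [8]. Resolving a neighborhood by single linkage around a pivot follows Agarwala et al. [9], whose method was applied to Ising trees in [10]. Our random shifts are a variant of those of Miller, Peng and Xu [11]. The comparison inequality uses the supermodular order [12], and the two measures of information below come from work on broadcasting on trees [13, 14]. Planted clique reductions for estimation problems go back to Berthet and Rigollet [15].

## Problem setup

Consider a finite tree with a spin $\sigma_v\in\{-1,1\}$ at each vertex. One spin is uniform. Independently of it and of each other, the products $\sigma_u\sigma_v$ along the edges have means $\theta_{uv}\in[-1,1]$. We observe the spins $X_1,\ldots,X_n$ of $n\ge2$ vertices, and write $P$ for their joint law and $c_{ij}=\mathbb E[X_iX_j]$ for their correlations. Since $\theta=1$ is allowed, it makes no difference whether the observed vertices are required to be leaves.

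Given $m$ samples from $P$, the task is to output a latent-tree model whose observed law $Q$ is close to $P$. We measure the error by $\mathrm{KL}(P\|Q)$ or by

$$\mathrm{Hel}^2(P,Q)=\tfrac12\sum_x\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2 .$$

Recall that $\mathrm{Hel}^2\le \mathrm{KL}$ and $\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Enumerating topologies and rounding parameters gives a cover of the model class of logarithmic size $O(n\ln(n/\varepsilon))$. Hence $O(n\ln(n/\varepsilon)/\varepsilon)$ samples suffice for $\mathrm{Hel}^2\le\varepsilon$ when time is unlimited [16].

Throughout, $H$ is the entropy of the *observed* spins and $h$ is the binary entropy function, both in nats. The letter $C$ denotes absolute constants.

### Assumptions

We assume only that the samples are independent and that $P$ is a latent-tree Ising model. The topology is unknown, and there are no restrictions on degrees, depth or edge parameters.

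The analysis reduces to the *ferromagnetic* case, in which every $\theta_{uv}$ is positive. We then give each edge the length $-\ln\theta_{uv}$. Subdividing an edge does not change the model, so a spin can be placed at any point of the resulting metric tree. Spins at distance $d$ have correlation $e^{-d}$. In a forest, different components are independent.

## Comparison of latent trees

A *contraction* from a ferromagnetic forest $Q$ to a ferromagnetic tree $P$ is a map that does not increase distances within any component and sends the $j$-th observed point to the $j$-th observed point. All proofs are given in the Supplementary Information.

**Lemma 1.** *If there is a contraction from $Q$ to $P$, and $Q(x)>0$ for all $x$, then*

$$\mathrm{KL}(P\|Q)\le H(Q)-H(P). \tag{1}$$

Entropy differences telescope. We may therefore pass from $P$ to $Q$ by a long sequence of local changes and simply add their costs.

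To bound these costs, fix a point $v$. For a set $A$ of observed points, define

$$T_A=\mathbb E[\sigma_v\mid X_A],\qquad I_A=\mathbb E[T_A^2],\qquad K_A=\mathbb E[T_A\operatorname{artanh}T_A].$$

Note that $I_A\le\min\{1,K_A\}$. By Bayes' rule, $P(x_A\mid\sigma_v)=P(x_A)(1+\sigma_vT_A)$. Thus, if $v$ separates $A$ from $B$,

$$P(x_A,x_B)=P(x_A)P(x_B)(1+T_AT_B). \tag{2}$$

This is the rank-one covariance identity for conditionally independent classifiers [17], applied to all functions of the two sides.

**Lemma 2.** *The following hold in a ferromagnetic forest.*

*(i) Suppose that $v$ separates $A$ from the other observed points. Inserting between the two sides an edge with parameter $\theta\in[0,1]$ changes $H$ by an amount between $0$ and $h(\frac{1-\theta}2)I_A$. Moreover, $I_A\le\sum_{j\in A}e^{-2d(v,j)}$.*

*(ii) Suppose that the observed points are distinct, and that $k$ edges of positive length lead from $v$ to the observed sets $B_1,\ldots,B_k$. Identify the initial pieces of length $t$ of these edges. With $U_i=B_1\cup\cdots\cup B_i$,*

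$$-\frac{dH}{dt}\Big|_{t=0}\le 2\sum_{i=2}^kK_{B_i}\min\{1,K_{U_{i-1}}\}. \tag{3}$$

The right side of (3) is at most $2\sum_{i\ge2}K_{B_i}$, and the order of the branches is ours to choose. One branch is therefore free of charge.

## The Glued Spanning Tree (GST) estimator

The estimator starts from a spanning forest $M$ on the observed points. Each edge $pq$ of $M$ becomes a path with three parts: a *ray* at $p$, a *bridge*, and a ray at $q$. Hidden vertices are then created by gluing initial pieces of rays that leave the same point. In the true tree, the paths from $p$ to $q$ and from $p$ to $q'$ overlap for a length

$$\gamma_p(q,q')=\tfrac12(d_{pq}+d_{pq'}-d_{qq'}).$$

To guarantee a contraction, we overestimate every length and underestimate every overlap.

The input consists of estimates $\hat c_{ij}$ and a tolerance $\delta$. Set

$$d^-_{ij}=-\ln\min\{1,|\hat c_{ij}|+\delta\},\qquad d^+_{ij}=-\ln\max\{0,|\hat c_{ij}|-2\delta\},$$

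where $d^+_{ij}$ may be infinite.

1. **Shifts.** Let $\lambda=2\ln(4n)$ and $\zeta_j=\lambda^{-1}\ln E_j$, where $E_1,\ldots,E_n$ are independent standard exponential variables. Redraw until all $|\zeta_j|<1/2$.

2. **Spanning forest.** Let $M$ be the minimum spanning forest of the graph $\{ij:|\hat c_{ij}|\ge4\delta\}$, with weights $-\ln|\hat c_{ij}|+\zeta_i+\zeta_j$.

3. **Rays and bridges.** For $pq\in M$, give the bridge length $d^+_{pq}-d^-_{pq}$, and give the ray at $p$ length
$$\beta_{pq}=\tfrac12(d^-_{pq}+\zeta_q-\zeta_p),\quad\text{clipped to }[0,d^-_{pq}]. \tag{4}$$
The whole path then has length $d^+_{pq}$.

4. **Gluing.** For every $p$ and every two neighbors $q,q'$ of $p$, identify the two rays along an initial piece of length
$$\max\Big\{0,\ \min\big\{\beta_{pq},\ \beta_{pq'},\ \tfrac12(d^-_{pq}+d^-_{pq'}-d^+_{qq'})\big\}\Big\}. \tag{5}$$
Identifications are transitive, so the rays at $p$ form a tree rooted at $p$.

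5. **Signs.** Multiply the observed spins by fixed signs, chosen so that on each edge of $M$ the correlation has the sign of $\hat c_{pq}$. Output the resulting model $Q$.

**Theorem 1.** *Let $P$ be any latent-tree Ising model, let $0<\delta\le1/2$, and suppose that $|\hat c_{ij}-c_{ij}|<\delta$ for all $i\ne j$. Then, in expectation over the shifts,*

$$\mathbb E\,\mathrm{KL}(P\|Q)\le C\,n\delta\ln^5(n/\delta). \tag{6}$$

*Consequently, for $0<\varepsilon\le1/2$, the estimator achieves $\mathrm{KL}(P\|Q)\le\varepsilon$ with probability at least $0.9$ from*

$$m=O\big(n^2\varepsilon^{-2}\ln^{11}(n/\varepsilon)\big)$$

*samples, using $O(mn^2)$ arithmetic operations.*

The shifts serve two purposes. They divide the true tree into cells, one for each observed point, so that a path of unit length crosses only $O(\ln n)$ cell boundaries on average. This prevents small errors from accumulating along the path. They also make near-ties rare, so the edges that $M$ gets wrong carry little information.

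Theorem 1 also compares any two latent trees whose correlations differ by less than $\delta$. Both are close to the same $Q$, so their squared Hellinger distance is $O(n\delta\ln^5(n/\delta))$.

## Learning in the presence of rare flips

Consider many small groups of leaves, each attached to a hidden vertex that only rarely differs from the root. A learner must find most of the groups, because together their flips have noticeable probability. Each group, however, is visible in only a small fraction of the samples. Finding it amounts to finding a planted biclique.

**Conjecture (bipartite planted clique).** *Fix $c>0$, and let $n^c\le R\le n^{1/c}$, $\kappa\le n^{-1/2-c}$ and $\pi\le R^{-1/2-c}$. In an $R\times n$ matrix of fair bits, mark each column with probability $\kappa$ and each row with probability $\pi$, independently. Set to one every entry whose row and column are both marked. No randomized polynomial-time test distinguishes the result from a matrix of fair bits with constant advantage.*

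This is the assumption of [18] with binomial clique sizes. Statistical query evidence is given in [19]. When $\kappa=\pi$, the matrix is an off-diagonal block of the adjacency matrix in the ordinary planted clique problem.

**Theorem 2.** *Assume the conjecture. Fix $\alpha\ge0$ and $0<\nu<1$, and let $\varepsilon=10^{-3}n^{-\alpha}$. No polynomial-time algorithm that uses $(n/\varepsilon)^{2-\nu}$ samples achieves $\mathrm{Hel}^2(P,Q)\le\varepsilon$ with probability $2/3$ for every latent-tree Ising model with $n+1$ observed spins. This holds even if $Q$ may be any distribution whose probabilities can be evaluated in polynomial time. For $\alpha=0$, only the case $\kappa=\pi$ of the conjecture is needed.*

The same lower bound follows for $\mathrm{KL}\le\varepsilon$ and for $\mathrm{TV}\le\varepsilon$.

## Summary and Discussion

We have shown that an arbitrary latent-tree Ising model can be learned, properly and in polynomial time, from a nearly quadratic number of samples. This upper bound is unconditional. Under the bipartite planted clique conjecture, the polynomial-time sample complexity at inverse-polynomial accuracy is $(n/\varepsilon)^{2\pm o(1)}$, both in divergence and in squared Hellinger distance.

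Some questions remain. First, in total variation our bounds determine the exponent of $n$ but not that of the accuracy. They place the sample size between $(n/\Delta)^{2-o(1)}$ and $\tilde O(n^2/\Delta^4)$.

Second, the lower bound relies on the topology being unknown. When the tree is given, a near-linear number of samples may suffice.

Finally, our proofs use the symmetry between the two spin values. It would be of interest to extend them to the asymmetric two-state model of [4].

---

# Supplementary Information

## A. Comparison between latent trees

A function $f$ on a cube is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$. We use two classical facts about ferromagnetic Ising models.

- Increasing functions of the spins are nonnegatively correlated, also after conditioning on one spin. This is the FKG inequality [20].
- The logarithm of any strictly positive marginal is supermodular [21].

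*Proof of Lemma 1.* Let $\sigma$ denote the spins of $P$. Let $s$ be the spins of a tree model on a vertex set $V$, and let $\varphi$ map $V$ into the tree of $P$, with $0\le\theta_{uv}\le e^{-d(\varphi u,\varphi v)}$ on every edge. We claim that for every supermodular $f$ on $\{-1,1\}^V$,

$$\mathbb Ef(s)\le\mathbb Ef(\sigma\circ\varphi). \tag{S1}$$

We use induction on $|V|$. For one vertex, equality holds. Otherwise, let $v$ be a leaf with neighbor $u$, and let $\theta=\theta_{uv}$. Write $f=f_0+s_vf_1$, where $f_0$ and $f_1$ do not depend on $s_v$. By supermodularity, $f_1$ is increasing. Averaging over $s_v$ gives

$$\tilde f=f_0+\theta s_uf_1=\theta f|_{s_v=s_u}+\tfrac{1-\theta}2\big(f|_{s_v=1}+f|_{s_v=-1}\big).$$

Each term restricts $f$ to a sublattice, so $\tilde f$ is supermodular. By induction, $\mathbb Ef(s)\le\mathbb E\tilde f(\sigma\circ\varphi)$.

Now evaluate $f_1$ at $\sigma\circ\varphi$. Applying FKG first conditionally on $\sigma_{\varphi u}$ and then unconditionally gives

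$$\mathbb E[\sigma_{\varphi v}f_1]\ge e^{-d(\varphi u,\varphi v)}\,\mathbb E[\sigma_{\varphi u}f_1]\ge\theta\,\mathbb E[\sigma_{\varphi u}f_1].$$

Hence $\mathbb E\tilde f(\sigma\circ\varphi)\le\mathbb Ef(\sigma\circ\varphi)$, which proves (S1).

Join the components of $Q$ by edges with $\theta=0$. Apply (S1) to the contraction and to $f=\ln Q$, viewed as a function of the observed spins. This gives $\mathbb E_P\ln Q\ge-H(Q)$. Therefore

$$\mathrm{KL}(P\|Q)=-H(P)-\mathbb E_P\ln Q\le H(Q)-H(P).\qquad\Box$$

## B. Entropy under local changes

### B.1 Two rules for $I$ and $K$

Every $T_A$ has a symmetric law, because flipping all spins preserves the model.

*Attenuation.* Moving $v$ a distance $\ell$ away from all of $A$ multiplies $T_A$ by $e^{-\ell}$. This multiplies $I_A$ by $e^{-2\ell}$. It multiplies $K_A$ by at most $e^{-2\ell}$, since $\operatorname{artanh}$ is convex on $[0,1]$.

*Combination.* Suppose that $v$ separates $A$ from $B$. Then $T_{A\cup B}=(T_A+T_B)/(1+T_AT_B)$, so the values of $\operatorname{artanh}T$ add. Since $K_A=\mathbb E[\sigma_v\operatorname{artanh}T_A]$, we get $K_{A\cup B}=K_A+K_B$.

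For $I$, use (2) and average over signs. With independent $a\sim|T_A|$ and $b\sim|T_B|$,

$$I_{A\cup B}=\mathbb E\,\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le\mathbb E[a^2+b^2]=I_A+I_B.$$

The fraction is read as $1$ when $a=b=1$.

### B.2 Proof of Lemma 2

(i) The bound on $I_A$ follows from the two rules by induction on the tree, as in [13].

Let $B$ be the complement of $A$. The new edge leaves both marginals unchanged and replaces the last factor of (2) by $1+\theta T_AT_B$. The mutual information between the two sides is therefore $\mathbb E\psi(\theta ab)$, where

$$\psi(u)=\ln2-h\big(\tfrac{1-u}2\big)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}.$$

The change in entropy is

$$\sum_{k\ge1}\frac{(1-\theta^{2k})\,\mathbb E(ab)^{2k}}{2k(2k-1)}.$$

Since $\mathbb E(ab)^{2k}\le I_A$, this lies between $0$ and $I_A(\psi(1)-\psi(\theta))=I_A\,h(\frac{1-\theta}2)$.

(ii) Write $P$ for the current observed law, which is strictly positive. Let $P^A$ be the product of its marginals on $A$ and on the complement of $A$. By (2), the derivative of $P$ with respect to the length of an edge that cuts off $A$ is $P^A-P$. The corresponding derivative of $H$ is

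$$\Phi(A)=\sum_x\big(P(x)-P^A(x)\big)\ln P(x).$$

The identification shortens each of the $k$ edges by $t$ and creates an edge of length $t$ that cuts off $U_k$. Thus

$$-\frac{dH}{dt}\Big|_{t=0}=\sum_{i=1}^k\Phi(B_i)-\Phi(U_k)=\sum_{i=2}^k\big[\Phi(U_{i-1})+\Phi(B_i)-\Phi(U_i)\big].$$

Fix $i$, and use the subscripts $1,2,3$ for $U_{i-1}$, $B_i$ and the remaining observed points. These sets are independent given $\sigma_v$, so

$$P=P_1P_2P_3\,(1+T_1T_2+T_1T_3+T_2T_3).$$

It follows that

$$(P-P^{U_{i-1}})+(P-P^{B_i})-(P-P^{U_i})=2T_1T_2\,P_1P_2P_3.$$

Hence the $i$-th bracket equals $2\,\mathbb E[T_1T_2\ln P]$, with the expectation taken under $P_1P_2P_3$. The terms $\ln P_1,\ln P_2,\ln P_3$ contribute zero. Put $a=|T_1|$ and $b=|T_2|$, and average over the signs of $T_1$ and $T_2$. The bracket becomes

$$\mathbb E\left[\frac{ab}2\,\ln\frac{(1+ab)^2-T_3^2(a+b)^2}{(1-ab)^2-T_3^2(a-b)^2}\right].$$

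Because $\frac{a+b}{1+ab}\ge\frac{|a-b|}{1-ab}$, the ratio is largest at $T_3=0$. The bracket is therefore at most

$$2\,\mathbb E[ab\operatorname{artanh}(ab)]\le2\,\mathbb E[a^2]\;\mathbb E[b\operatorname{artanh}b]=2I_{U_{i-1}}K_{B_i}.$$

Finally, use $I\le\min\{1,K\}$. $\Box$

## C. Random cells in the true tree

In this section $P$ is ferromagnetic, the hypothesis of Theorem 1 holds, and $L=\ln(n/\delta)$.

### C.1 The true tree in glued form

Discard all parts of the tree that lie on no path between observed points. Attach to each observed point $j$ an auxiliary segment of length one, with tip $j^*$. Call the enlarged tree $\mathbb T$ and its metric $d^*$, and root it at $1^*$. For $v\in\mathbb T$, let

$$f_j(v)=d^*(v,j^*)+\zeta_j.$$

The *cell* of $p$ is the set of points at which $f_p$ is minimal. It is connected, and $p^*$ is the only tip it contains. Almost surely, two adjacent cells meet at a single *boundary point*, which is interior to an edge and belongs to no third cell. The adjacent pairs form a tree $M^*$ on $\{1,\ldots,n\}$.

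Each cell is the union of the paths from its tip to its boundary points. Now collapse the auxiliary segments. The path from $p^*$ to the boundary with $q$ becomes an initial piece of the path from $p$ to $q$, of length

$$\beta^*_{pq}=\tfrac12(d_{pq}+\zeta_q-\zeta_p),\quad\text{clipped to }[0,d_{pq}].$$

Paths toward different neighbors leave the cell at different boundary points, so they separate inside it. Hence, for distinct neighbors $q,q'$ of $p$ in $M^*$,

$$\gamma_p(q,q')\le\min\{\beta^*_{pq},\beta^*_{pq'}\},\qquad|2\beta^*_{pq}-d_{pq}|\le1. \tag{S2}$$

Thus $P$ itself is a glued spanning tree. It has spanning tree $M^*$, rays of lengths $\beta^*$, overlaps $\gamma$, and bridges of length zero.

### C.2 Good and bad boundaries

Define the following deterministic functions on $\mathbb T$:

$$w(v)=\max_je^{-2d^*(v,j^*)},\qquad\eta(v)=\frac{30\delta}{w(v)},\qquad Z(v)=\sum_{j:\ j^*\text{ below }v}e^{-2d^*(v,j^*)}.$$

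A boundary point $b$ is *good* if $\eta(b)\le1$ and all but two of the values $f_j(b)$ exceed their minimum by more than $\eta(b)$. Otherwise it is *bad*. We use the same words for the corresponding edges of $M^*$.

**Lemma S1.** *If the boundary $b$ between $p$ and $q$ is good, then $c_{pq}\ge w(b)\ge30\delta$ and $pq\in M$.*

*Proof.* The shifts differ by less than one, so the distances from $b$ to $p^*$ and $q^*$ exceed the distance to the nearest tip by at most one each. Also $d_{pq}=d^*(b,p^*)+d^*(b,q^*)-2$. This gives $c_{pq}\ge w(b)\ge30\delta$, so $pq$ belongs to the graph of Step 2.

Let $F_{ij}=c_{ij}e^{-\zeta_i-\zeta_j}$. If $b$ separates $i^*$ from $j^*$, then $F_{ij}=e^{2-f_i(b)-f_j(b)}$. For every such pair other than $pq$,

$$F_{pq}-F_{ij}\ge(1-e^{-\eta(b)})F_{pq}\ge\frac{\eta(b)}2\cdot\frac{w(b)}e=\frac{15\delta}e>2e\delta.$$

Replacing $c$ by $|\hat c|$ changes each $F$ by at most $e\delta$. Hence $pq$ is the unique lightest edge across this cut, and it belongs to $M$. $\Box$

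**Lemma S2.** *In expectation over the shifts,*

$$\mathbb E\sum_{b\text{ bad}}Z(b)\le Cn\delta L^3,\qquad\mathbb E\sum_{b\text{ good}}\frac{\delta Z(b)}{w(b)}\le Cn\delta L^2.$$

*Proof.* A draw in Step 1 is accepted with probability at least $1/2$. At the cost of a factor of two, we may therefore count ties for the minimum under the unconditioned shifts.

At a fixed point $v$, the variables $e^{\lambda f_j(v)}$ are independent exponentials. Let $\rho$ be the sum of their rates and $Y$ their minimum, so that $\rho Y$ is standard exponential. Given the past, each later gap between order statistics is exponential with rate at most $\rho$. Write $f_{(1)}\le f_{(2)}\le\cdots$ for the ordered values at $v$, with $f_{(3)}=\infty$ if $n=2$. Since $\mathbb E[\rho Y]=1$ and $\mathbb E[(\rho Y)^2]=2$,

$$\Pr[f_{(2)}-f_{(1)}\le s]\le e^{\lambda s}-1,$$

$$\Pr[f_{(2)}-f_{(1)}\le s,\ f_{(3)}-f_{(1)}\le s']\le2(e^{\lambda s}-1)(e^{\lambda s'}-1).$$

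Each $f_j$ is 1-Lipschitz. A boundary within distance $t$ of $v$ therefore forces the first event with $s=2t$. If it is bad because of a third value, it forces the second event with $s'=\eta(v)+o(1)$ as $t\to0$.

Partition the edges into segments of length at most $t$, let $t\to0$, and apply Fatou's lemma. The expected number of boundaries per unit length is at most $2\lambda$. For bad boundaries it is at most $8\lambda^2\min\{1,\eta(v)\}$. To see this, use the second inequality where $\lambda\eta(v)\le1$ and the first elsewhere.

It remains to integrate. If $v$ lies at distance $s$ from $j^*$ on its path to the root, then $w(v)\ge e^{-2s}$. Hence

$$\int_{\mathbb T}Z(v)\min\{1,\eta(v)\}\,dv\le n\int_0^\infty\min\{e^{-2s},30\delta\}\,ds\le Cn\delta L.$$

Both claims follow, since $\lambda\le CL$ and $\delta/w\le\min\{1,\eta\}$ at good boundaries. $\Box$

## D. Accuracy of the GST estimator

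*Proof of Theorem 1.*

### D.1 Reduction to an entropy bound

We may assume that no edge parameter is zero. Indeed, the hypothesis is a strict inequality, so it survives a small perturbation of $P$. The law of $Q$ depends only on the input, and Fatou's lemma transfers (6) to the limit.

Then $P$ is a ferromagnetic model up to fixed signs of the observed spins. On the edges of $M$, the signs of $\hat c_{pq}$ and $c_{pq}$ agree. Step 5 therefore recovers these signs up to a flip of each component of $M$, and such flips do not change $Q$. So we may take $P$ to be ferromagnetic.

From the definitions,

$$d^-_{ij}\le d_{ij}\le d^+_{ij}-\delta,\qquad\text{and}\qquad d^+_{ij}-d^-_{ij}\le\frac{6\delta}{c_{ij}}\ \text{ if }c_{ij}\ge30\delta. \tag{S3}$$

Map the ray at $p$ toward $q$ isometrically onto the start of the true path from $p$ to $q$. The length in (5) is at most $\gamma_p(q,q')$, so identified points have the same image. The two ends of a bridge are mapped to points at distance $d_{pq}-d^-_{pq}$, which is less than the length of the bridge. The map thus extends to a contraction from $Q$ to $P$.

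All bridges have positive length, so $Q$ is strictly positive. By Lemma 1, it suffices to bound $\mathbb EH(Q)-H(P)$.

Let $g_p(q,q')$ be the overlap in $Q$ after all identifications. It is at least the length in (5) and at most $\gamma_p(q,q')$.

Let $Q'$ be obtained from $Q$ by cutting all bridges except those of good edges. By Lemma S1, every good edge is present in $Q'$. By Lemma 2(i),

$$H(Q)\le H(Q'). \tag{S4}$$

### D.2 Cutting and lengthening

Start from the glued form of $P$. Cut the bad bridges, and give each good bridge the length $d^+_{pq}-d_{pq}$. By (S3) and Lemma S1, this length lies between $\delta$ and $6\delta/w(b)$. Call the result $G$.

These changes only increase distances. So at every stage, Lemma 2(i) shows that the observed points below the bridge at $b$, seen from its lower end, satisfy

$$I\le e^4Z(b). \tag{S5}$$

The factor $e^4$ accounts for the auxiliary segments.

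A bad bridge thus adds at most $CZ(b)$ to the entropy. Since $h(u)\le u\ln(e/u)$, a good bridge adds at most $CL\delta Z(b)/w(b)$. By Lemma S2,

$$\mathbb E[H(G)-H(P)]\le Cn\delta L^3. \tag{S6}$$

In both $G$ and $Q'$, a good edge $pq$ is a path of total length $d^+_{pq}$. Also $\beta_{pq}\le\beta^*_{pq}$, because (4) is nondecreasing in $d^-_{pq}$. We may therefore regard $Q'$ as having the same rays and bridges as $G$. The two models differ only in their overlaps, which are $g$ in $Q'$ and $\gamma$ in $G$.

### D.3 Errors in the overlaps

Let $q,q'$ be distinct good neighbors of $p$, and abbreviate their overlaps by $g$ and $\gamma$. We claim that

$$c_{pq}c_{pq'}\big(e^{2\gamma}-e^{2g}\big)\le50\delta. \tag{S7}$$

The left side equals $c_{qq'}(1-e^{-2(\gamma-g)})$, so we may assume that $c_{qq'}\ge30\delta$.

By (S2), $d_{qq'}\ge d_{pq}-1$ and $d_{qq'}\ge d_{pq'}-1$. By (S3), the three intervals $[d^-,d^+]$ therefore have width at most $\omega=6e\delta/c_{qq'}$.

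Since (4) is 1-Lipschitz in $d^-_{pq}$, the first two entries of the minimum in (5) are at least $\gamma-\omega$. The third is at least $\gamma-3\omega/2$. Hence the left side of (S7) is at most $3\omega c_{qq'}<50\delta$.

### D.4 The entropy of one cell

We pass from $Q'$ to $G$ by restoring the overlaps of one cell at a time. Fix a cell $p$, with every other cell in either of its two states. Distances are never smaller than in $G$, so (S5) remains valid.

Let $o$ be the parent of $p$ in $M^*$, if it exists and the edge $po$ is good. Call the other good neighbors of $p$ its *children*. For a child $q$ with boundary $b$, put $s_q=Z(b)/w(b)$.

**Lemma S3.** *Replacing $g_p$ by $\gamma_p$ lowers the entropy by at most $C\delta L^3\sum_{q\text{ child}}s_q$.*

*Proof.* For $\tau\ge0$, use the overlaps $\max\{g_p,\min\{\gamma_p,\tau\}\}$. The rays are then glued as in $G$ up to distance $\tau$ from $p$, and as in $Q'$ beyond it. The entropy is continuous and piecewise smooth in $\tau$.

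Fix $\tau>0$ outside the finite set of breakpoints. The rays through a point $v$ at distance $\tau$ form a *block*. The relation $g_p>\tau$ splits the block into *branches* $B_1,\ldots,B_k$. We identify each branch with the observed points to which it leads. Increasing $\tau$ performs the operation of Lemma 2(ii) in every block, and the derivatives add. Only blocks with $k\ge2$ contribute, and each of them contains a child.

*Information carried by one ray.* Put $a_q=c_{pq}e^\tau$. By (S2), every ray in a block satisfies

$$e^{-2(\beta^*_{pq}-\tau)}\le e\,c_{pq}e^{2\tau},\qquad\text{and, if }k\ge2,\qquad a_qe^\tau\le e.$$

Every bridge has length at least $\delta$, and $\operatorname{artanh}(e^{-\delta})\le L$. So the value of $K$ at the near end of a bridge is at most $L$ times the value of $I$ at its far end. For a child, we bound this $I$ by (S5) and use $c_{pq}\ge w(b)$. For the parent, we bound it by one. After attenuation to $v$,

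$$K_q\le CL\,s_qa_q^2\quad(q\text{ a child}),\qquad K_o\le CL\,a_oe^\tau. \tag{S8}$$

The value of $K$ for a union of branches is the sum over its rays.

*Choice of the free branch.* For the analysis only, order the children by increasing $\lfloor d_{pq}\rfloor$, breaking ties uniformly at random. The *leader* $\ell$ of a block is its first child in this order. Then $a_q\le e\,a_\ell$ for every child $q$ in the block.

Let $B_1$ be the branch containing $\ell$. If $o$ lies in another branch of the block, put that branch last. In (3), a branch $B_i$ with $i\ge2$ that does not contain $o$ contributes at most $2\sum_{q\in B_i}K_q$. A last branch containing $o$ contributes at most

$$2\sum_{q\in B_k\setminus\{o\}}K_q+2K_o\sum_{q\in U_{k-1}}K_q.$$

By (S8), $K_q\le CL\,s_qa_qa_\ell$ and $K_oK_q\le CL^2s_qa_qa_o$.

For $r\ne q$, let $\chi_{qr}(\tau)$ be the indicator of $g_p(q,r)<\tau<\gamma_p(q,r)$. It records that $q$ and $r$ lie in different branches of the same block. Set $\chi_{qq}=0$, and write $\ell(q,\tau)$ for the leader of the block of $q$. Summing over blocks gives

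$$-\frac{dH}{d\tau}\le C\sum_{q\text{ child}}s_q\Big(L\,a_qa_{\ell(q,\tau)}\,\chi_{q,\ell(q,\tau)}+L^2\,a_qa_o\,\chi_{qo}\Big). \tag{S9}$$

The sum runs over children whose rays are longer than $\tau$. The last term is absent if there is no $o$.

*Integration.* For any fixed pair $q,r$, inequality (S7) says that

$$\int a_qa_r\,\chi_{qr}\,d\tau\le25\delta.$$

It remains to count the leaders of a fixed child $q$. Since $c_{pr}\ge30\delta$ for every child $r$, the quantity $\lfloor d_{pr}\rfloor$ takes at most $CL$ values. The blocks containing $q$ decrease as $\tau$ grows. In a decreasing chain of sets of size at most $n$, the first element in a random order takes at most $1+\frac12+\cdots+\frac1n$ distinct values in expectation.

Applying this to each value of $\lfloor d_{pr}\rfloor$ shows that $q$ has at most $CL^2$ distinct leaders in expectation. Integrating (S9) and averaging over the random order proves the lemma. $\Box$

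### D.5 Conclusion

Each good boundary leads to a child of exactly one cell. By Lemmas S3 and S2,

$$\mathbb E[H(Q')-H(G)]\le CL^3\;\mathbb E\sum_{b\text{ good}}\frac{\delta Z(b)}{w(b)}\le Cn\delta L^5.$$

Together with (S4), (S6) and Lemma 1, this proves (6).

For the sample bound, take $\delta=c_0\varepsilon/(n\ln^5(n/\varepsilon))$, with $c_0$ small enough that (6) is at most $\varepsilon/20$. By Hoeffding's inequality, $m=O(\delta^{-2}\ln n)$ samples make all empirical correlations accurate to less than $\delta$ with probability at least $0.95$. Markov's inequality then gives the claim.

Computing the correlations takes $O(mn^2)$ operations. This dominates the spanning forest and the gluing, which is single-linkage clustering at each point. $\Box$

## E. Hardness in the presence of rare flips

*Proof of Theorem 2.* Suppose that such a learner exists. Set

$$m=\big\lceil(n/\varepsilon)^{2-\nu}\big\rceil,\qquad\kappa=n^{\nu/4-1},\qquad N=\big\lfloor1/(2\kappa)\big\rfloor,\qquad\pi=1000\,\varepsilon\kappa.$$

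For large $n$,

$$400\varepsilon\le N\pi\le\tfrac12,\qquad m\pi\to\infty,\qquad m\pi^2=O(n^{-\nu/2}).$$

The conjecture thus applies with $R=2m$. When $\alpha=0$, we have $\pi=\kappa$.

### E.1 The test

Given a $2m\times n$ matrix, let $\kappa'=\kappa/(1+(N-1)\kappa)$ and proceed as follows.

1. Independently place each column in one of the disjoint groups $S_2,\ldots,S_N$, each with probability $\kappa'$. With the remaining probability, leave the column untouched.

2. Replace the grouped columns by fresh fair bits. Then, independently for each row and each group, set that row's entries in the group to one with probability $\pi$.

3. Convert each row into spins. Draw $X_0$ uniformly. If entry $j$ is zero, set $X_j=X_0$. If it is one, set $X_j=-X_0$ with probability $2/3$ and $X_j=X_0$ otherwise.

4. Run the learner on the first $m$ rows to obtain $Q$. Declare "planted" if one of the other $m$ rows satisfies $Q(x)\ge m^2P_0(x)$.

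Here $P_0$ is the law of a converted row, given $S_2,\ldots,S_N$, when the input consists of fair bits. Given $X_0$, it is a product over the known groups and the remaining columns, so it is easy to evaluate. If the learner does not return a distribution in time, the test declares "not planted".

Suppose that the input consists of fair bits. Given the groups, the held-out rows have law $P_0$ and are independent of $Q$. Since $\mathbb E_{P_0}[Q/P_0]\le1$, the test declares "planted" with probability at most $1/m$.

### E.2 The planted case

Let $S_1$ be the set of marked columns that were left untouched. A column falls in $S_1$ with probability $(1-(N-1)\kappa')\kappa=\kappa'$. The groups $S_1,\ldots,S_N$ are therefore exchangeable. With probability $1-o(1)$, we have $|S_1|\ge n^{\nu/4}/2$.

Given the groups, the converted rows are independent samples from the following latent tree $P$.

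- The root is $X_0$.
- Each group has a hidden vertex, joined to the root with parameter $1-2\pi$.
- Each member of a group is joined to that hidden vertex with parameter $1/3$.
- Every other spin is joined to the root with parameter $1/3$.

Consider the set $D=\{x:Q(x)<P(x)/4\}$. We have $\mathrm{Hel}^2(P,Q)\ge P(D)/8$, so $P(D)\le8\varepsilon$ whenever the learner succeeds.

Let $F_t$ be the event that the hidden vertex of $S_t$ is the only one that differs from the root. These events are disjoint, and each has probability $\pi(1-\pi)^{N-1}\ge\pi/2$. On success, therefore,

$$\frac1N\sum_{t=1}^NP(D\mid F_t)\le\frac{16\varepsilon}{N\pi}\le0.04.$$

The law of the training rows does not depend on how the groups are numbered. By exchangeability, the probability that the learner succeeds and a fresh sample from $P(\,\cdot\mid F_1)$ lies in $D$ is at most $0.04$.

Since $m\pi\to\infty$, with probability $1-o(1)$ some held-out row is generated under $F_1$. Let $x$ be the first such row. It has law $P(\,\cdot\mid F_1)$, and

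$$\frac{P(x)}{P_0(x)}=1-\pi+\pi\,2^{-\sum_{j\in S_1}x_0x_j}.$$

Under $F_1$, the variables $-x_0x_j$ for $j\in S_1$ are independent with mean $1/3$. With probability $1-o(1)$, their sum is at least $|S_1|/6\ge n^{\nu/4}/12$. If in addition $x\notin D$, then for large $n$,

$$\frac{Q(x)}{P_0(x)}\ge\frac\pi4\,2^{n^{\nu/4}/12}\ge m^2.$$

The test thus declares "planted" with probability at least $2/3-0.04-o(1)$. This contradicts the conjecture. $\Box$
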